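# Convergence of Stochastic SIS Epidemics with Concave Infection Rates on Bounded-Degree Networks – A Submodularity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markov process whose mean-field equation is the network SIS model with non-linear rates. Infection rates have diminishing returns, recovery rates are convex functions of the local infection level, and rates and degrees obey uniform bounds. Such processes are in general not additive, so the duality used for linear rates is unavailable. We prove three results. First, on every such network, an initial state with infection near every node is forgotten, in time average, within a time that does not depend on the size of the network. Second, on transitive networks there is at most one homogeneous endemic stationary law, and it attracts every homogeneous initial law that has no mass on the virus-free state. Third, on infinite unimodular transitive networks, including lattices and regular trees, invasion from one case and endemic persistence have the same threshold, which is given by linearizing the exact process at the virus-free state. No limit of large degree or large population is taken. Survival at the threshold itself is not decided.

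## I. Introduction and overview

The deterministic theory of Susceptible-Infected-Susceptible (SIS) epidemics on networks rests on a dichotomy due to Lajmanovich and Yorke [2]. Either the virus-free state attracts everything, or it is linearly unstable and a unique endemic state attracts everything else. Doshi, Mallick and Eun [1] extended this to concave infection rates and convex recovery rates, and based their analysis of two competing viruses on it. They close by asking for a rigorous relationship between these non-linear equations and the underlying probabilistic dynamics.

A law of large numbers gives such a relationship over bounded times when every node holds a large population [4]. It does not show that the dichotomy holds for the random epidemic. With few individuals per node, correlations change both the threshold and the endemic level. They could conceivably also create a second endemic level, or a virus that persists but cannot invade. We show that the concavity assumptions of [1] rule out both effects on homogeneous networks, in the sense made precise below.

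***Limitations of existing works.*** For linear rates the process is the contact process. Its homogeneous endemic law is unique [6], [8], and its transition is sharp on transitive graphs [9], [10]. Campailla and Swart [11] recently proved sharpness, and the equivalence of finite and infinite survival, for additive systems. Additivity means that the epidemic started from $A\cup B$ can be built as the union of those started from $A$ and from $B$. Saturating rates generally destroy this property.

Harris [5] considered non-linear rates in his first paper on contact processes, and gave conditions for the survival probability to be submodular. For diffusions with concave local regulation, Hutzenthaler and Wakolbinger [12] proved uniqueness in the logistic case, which is self-dual. Outside that case they left the link between local extinction and extinction of finite populations as a conjecture. We know of no earlier theorem that gives uniqueness, or equality of the two thresholds, for general concave rates.

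***Our contributions.*** We work under assumptions (B1)–(B4) of Section III. They cover the rates of [1] whenever recovery at a node depends only on that node, as in all the examples there.

1. On an arbitrary network, initial states with infection near every node are forgotten in time average, uniformly in the network (Theorem V.2).
2. On a transitive network, the homogeneous endemic law is unique when it exists, and attracts all homogeneous laws with no mass on the virus-free state. No parameter value is excluded (Theorem V.3).
3. On an infinite unimodular transitive network, one threshold separates exponential extinction from a phase with both invasion and persistence (Theorem V.4).

In place of duality we compare the epidemic with a union of independent copies of itself, using submodular test functions. The central step is a Liouville-type theorem for such functions (Theorem V.1).

***Structure of the paper.*** Sections II and III introduce the deterministic and stochastic models. Section IV gives the two structural properties we use. Section V states the main results, Section VI compares them with the literature, and Section VII concludes. Proofs are in the appendices.

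## II. Preliminaries

### A. Basic notations

Let $\mathcal G(\mathcal N,\mathcal E)$ be an undirected connected graph, finite or countable, with at least two nodes and degrees at most $\Delta$. Vectors are ordered entrywise. We write $\mathbf 0$ and $\mathbf 1$ for the constant vectors, $\mathbf e_j$ for the unit vectors, and $\lambda(\mathbf M)$ for the largest real part of an eigenvalue of $\mathbf M$. A set *meets* another if they intersect, and *misses* it otherwise.

### B. SIS model with non-linear rates

On a finite graph, the model of [1] with local recovery is

$$\dot x_i=(1-x_i)f_i(\mathbf x)-q_i(x_i).\tag{1}$$

Under assumptions (A1)–(A5) of [1], the rates vanish at zero, $f_i$ is strictly increasing in the neighboring coordinates, all second partial derivatives of $f_i$ are non-positive, and $q_i$ is strictly increasing and convex. Let $\mathbf J_F$ and $\mathbf J_Q$ be the Jacobians of $(f_i)$ and $(q_i)$. The dichotomy for (1) is decided by the sign of $\lambda(\mathbf J_F(\mathbf 0)-\mathbf J_Q(\mathbf 0))$ [1], [3].

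## III. Stochastic epidemic models with non-linear infection and recovery rates

Each node holds $n\ge1$ individuals, and $X_i\in\{0,1/n,\dots,1\}$ is its infected fraction. The transitions are

$$X_i\to X_i+\tfrac1n\ \text{ at rate } n(1-X_i)f_i(\mathbf X),\qquad X_i\to X_i-\tfrac1n\ \text{ at rate } nq_i(X_i).\tag{2}$$

The drift of (2) is the vector field (1). We keep $n$ fixed, and $n=1$ is the individual-based model. We assume the following on the grid of possible states.

- **(B1)** $f_i$ depends only on node $i$ and its neighbors, is non-decreasing, and $f_i(\mathbf 0)=0$.
- **(B2)** For every $j$, the increment $f_i(\mathbf x+\mathbf e_j/n)-f_i(\mathbf x)$ is non-increasing in $\mathbf x$.
- **(B3)** $q_i$ is convex and $q_i(0)=0$.
- **(B4)** There are constants $0<\beta\le\Gamma$ such that $f_i\le\Gamma$, $\beta z\le q_i(z)\le\Gamma z$, and $f_i(\mathbf x)\ge\beta$ whenever $x_j>0$ for some neighbor $j$ of $i$.

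A *network* is a graph together with such rates. On a finite graph, the assumptions of Section II-B imply (B1)–(B4) for every $n$. A constant is *universal* if it depends only on $\Delta,n,\beta,\Gamma$ and its displayed arguments.

The process is monotone (Appendix A). Write $\mathbf X^{\mathbf 1}(t)$ for the process started from $\mathbf 1$. Its law decreases to the largest stationary law $\bar\nu$ [8].

**Definition III.1.** A law on states is *$(R,\eta)$-spread* if, for every node $i$, the probability of no infection within distance $R$ of $i$ is at most $\eta$. It is *spread* if for every $\eta>0$ it is $(R,\eta)$-spread for some $R$.

For example, infecting individuals independently with any fixed positive probability gives a spread law on an infinite graph.

**Definition III.2.** A network is *transitive* if a group of graph automorphisms preserves the rates and acts transitively on $\mathcal N$. A law is *homogeneous* if it is invariant under this group. The network is *unimodular* if, in addition,

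$$\sum_j\varphi(i,j)=\sum_j\varphi(j,i)\tag{3}$$

for every $\varphi\ge0$ that is invariant under the diagonal action of the group.

Every Cayley graph with translation-invariant rates is unimodular. This includes $\mathbb Z^d$ and regular trees.

## IV. Submodularity and the single-virus epidemic

In this section the graph is finite.

### A. Submodular functions – a primer

Let $V=\mathcal N\times\{1,\dots,n\}$ be the set of individuals. Let $V_R(v)$ be the set of individuals whose nodes lie within distance $R$ of the node of $v$. For a set function $H$, put

$$D_vH(A)=H(A\cup\{v\})-H(A\setminus\{v\}).$$

The function $H$ is *submodular* if every $D_vH$ is non-increasing.

Let $\mathbf x(A)$ be the vector of infected fractions when $A$ is the infected set. We write $\mathcal C$ for the closed convex cone of non-decreasing submodular functions that vanish at $\emptyset$ and depend only on $\mathbf x(A)$. It contains $x_i(A)$ and $\mathbb 1\{A\text{ meets }V_R(v)\}$.

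Let $B_\theta$ contain each individual independently with probability $\theta$. The following facts are standard; see [18] for background. They hold for every non-decreasing submodular $H$ with $H(\emptyset)=0$.

- **(S1)** If $A'\subset A$, then $H(A\cup Y)\le H(A)+\sum_{v\in Y}D_vH(A')$.
- **(S2)** If $A'\subset A$, then $H(A\cup Y)-H(A'\cup Y)\le H(A)-H(A')$.
- **(S3)** If $\mathbb P(v\in Y)\ge p$ for all $v$, then $\mathbb EH(Y)\ge pH(V)$.
- **(S4)** With $w_v=\mathbb ED_vH(B_\theta)$, we have $\sum_vw_v\le H(V)/\theta$, and $H(Y)\le\mathbb EH(B_\theta)+\sum_{v\in Y}w_v$ for every set $Y$.

The first two follow by adding elements one at a time. For (S3), order $V$ and use $H(Y)\ge\sum_{v\in Y}D_vH(\{u:u<v\})$. For (S4), average the inequality $\sum_{v\in A}D_vH(A)\le H(A)$ and (S1) over $A=A'=B_\theta$.

### B. Submodularity of SIS epidemic models

For an individual $v$ at node $i$, put $f_v(A)=f_i(\mathbf x(A))$. If $v\in A$, put $d_v(A)=q_i(x_i(A))/x_i(A)$. Then $f_v\in\mathcal C$, and $d_v\in[\beta,\Gamma]$ is non-decreasing in $A$. Let $\xi_t\subset V$ be the chain with generator

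$$LH(A)=\sum_{v\notin A}f_v(A)D_vH(A)-\sum_{v\in A}d_v(A)D_vH(A).$$

Then $\mathbf x(\xi_t)$ is the process (2). We write $P_t=e^{tL}$, and $\xi^\theta_t$ for the chain started from $B_\theta$.

**Proposition IV.1.** $P_t\,\mathcal C\subset\mathcal C$ for all $t\ge0$.

For $n=1$ this kind of statement goes back to Harris [5]. A related comparison by concave test functions appears in [12].

**Proposition IV.2.** Let $W_t$ be the union of $k$ independent copies of the chain. For every $H$,

$$\frac{d}{dt}\mathbb EH(W_t)=\mathbb E\Big[LH(W_t)+\sum_v\psi_v\,D_vH(W_t)\Big].\tag{4}$$

Here $\psi_v$ is a function of the current states of the copies. If $N_v$ is the number of copies that meet $V_1(v)$, then

$$\beta\,\mathbb 1\{v\text{ lies in at least two copies}\}\le\psi_v\le\Gamma\,(N_v-1)^+.\tag{5}$$

The lower bound in (5) leads to uniqueness, and the upper bound to the threshold.

## V. Main results for the non-linear stochastic model

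### A. Convergence properties on arbitrary networks

**Theorem V.1 (Liouville property).** For all $\theta,\varepsilon\in(0,1)$ there is a universal $C(\theta,\varepsilon)$ such that, on every finite network and for every $H\in\mathcal C$ with $H\le1$,

$$H(V)-\mathbb EH(B_\theta)\le\varepsilon+C(\theta,\varepsilon)\,\|LH\|_\infty .$$

*Sketch of the proof.* Put $g(\theta)=H(V)-\mathbb EH(B_\theta)$, and suppose that $LH$ is negligible. Run two independent copies from density $\theta$. By (4), their union gains value wherever they overlap. Since $H$ is bounded, there is a time at which almost no value is left to gain, and the union is then worth nearly $H(V)$, up to the addition of a sparse set.

Each copy, however, conserves its own value. By (S2) and (S4), the union is worth at most about $\mathbb EH(B_\theta)+2(g(\theta')-g(\theta))$ when $\theta'$ is much smaller than $\theta$. Hence $g(\theta)\le\frac23g(\theta')$ up to a small error, and we iterate. Appendix C gives the full proof.

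**Theorem V.2 (Loss of memory).** For all $R$ and $\varepsilon>0$ there is a universal $T_0(R,\varepsilon)$ with the following property. On every network, finite or infinite, for every $(R,\eta)$-spread initial law, every node $i$, and all $t\ge0$ and $T\ge T_0$,

$$0\le\frac1T\int_t^{t+T}\big(\mathbb EX_i^{\mathbf 1}(s)-\mathbb EX_i(s)\big)\,ds\le\varepsilon+\eta .$$

A finite network eventually becomes virus-free, but $T_0$ does not grow with its size. The theorem therefore also describes the long endemic period of a large finite network.

**Theorem V.3 (Convergence to a unique endemic state).**

(i) On any network, every spread stationary law equals $\bar\nu$. If $\bar\nu$ is spread, then $\mathbf X(t)$ converges in law to $\bar\nu$ from every spread initial law.

(ii) On a transitive network, either $\bar\nu=\delta_{\mathbf 0}$ and it attracts every initial law, or $\bar\nu(\{\mathbf 0\})=0$ and $\bar\nu$ attracts every homogeneous initial law with no mass at $\mathbf 0$. The homogeneous stationary laws are exactly the mixtures of $\delta_{\mathbf 0}$ and $\bar\nu$.

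### B. The epidemic threshold

On a transitive network, replace $f_i$ by $\tau f_i$, where $\tau>0$ is the strength of the virus. Let $m_\tau(t)$ be the expected number of infected individuals at time $t$, starting from one. Define

$$r(\tau)=\lim_{t\to\infty}\frac1t\log m_\tau(t),\qquad \tau^*=\sup\{\tau:r(\tau)<0\}.$$

**Theorem V.4 (A single threshold).** On an infinite unimodular transitive network, the limit $r(\tau)$ exists and $0<\tau^*<\infty$. Moreover:

(i) If $\tau<\tau^*$, then $m_\tau(t)$ decays exponentially. Finite outbreaks die out almost surely, and $\mathbb EX_i(t)\le m_\tau(t)$ from every initial state.

(ii) If $\tau>\tau^*$, then

$$\mathbb P(\text{an outbreak from one case survives forever})\ge1-\frac{\tau^*}{\tau},\qquad \mathbb E_{\bar\nu}X_i\ge c\Big(1-\frac{\tau^*}{\tau}\Big),$$

where $c>0$ does not depend on $\tau$. In particular, the second alternative of Theorem V.3(ii) holds.

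### C. Equilibria of the bi-virus process

In the stochastic bi-virus model, $X_i$ and $Y_i$ increase by $1/n$ at rates $n(1-X_i-Y_i)g_i(\mathbf X)$ and $n(1-X_i-Y_i)h_i(\mathbf Y)$. Each decreases as in (2). Suppose that each virus satisfies (B1)–(B4) on its own graph, and that one transitive group preserves both networks. Let $\bar\nu_1$ and $\bar\nu_2$ be the largest stationary laws of the two viruses taken alone.

**Corollary V.5.** Every homogeneous stationary law is a mixture of the virus-free state, the laws $\bar\nu_1\otimes\delta_{\mathbf 0}$ and $\delta_{\mathbf 0}\otimes\bar\nu_2$, and possibly a homogeneous stationary law under which both viruses are present almost surely.

*Proof.* The sets $\{\mathbf X=\mathbf 0\}$ and $\{\mathbf Y=\mathbf 0\}$ are absorbing. The restrictions of a stationary law to the four cells they generate are therefore stationary. Apply Theorem V.3(ii) on the two single-virus cells. ∎

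## VI. Discussion and comparison to literature

The exponent $r(\tau)$ takes the place of $\lambda(\tau\mathbf J_F(\mathbf 0)-\mathbf J_Q(\mathbf 0))$. Indeed, on a unimodular network $m_\tau(t)$ is the derivative at $\theta=0$ of the prevalence at time $t$ started from $B_\theta$. For smooth homogeneous rates as in Section II-B, bounding $f_i$ and $q_i$ by their tangents at zero gives

$$r(\tau)\le\tau\sum_j\partial_jf_i(\mathbf 0)-q_i'(0).$$

The mean-field threshold is thus a lower bound for $\tau^*$.

Simple rates allowed by [1] already fall outside the additive theory. For $n=1$ and constant recovery rates, an additive infection rate is a non-negative combination of indicators $\mathbb 1\{A\text{ meets }S\}$, so its third mixed differences are non-negative. The rate $f_i(\mathbf x)=\tanh\big(\frac1{10}\sum_{j\sim i}x_j\big)$ has a negative third difference at $\mathbf 0$ whenever $i$ has at least three neighbors.

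***Comparison to existing literature.*** Theorem V.3(ii) extends Harris's convergence theorem for the contact process [6], [8] to all rates satisfying (B1)–(B4). Theorem V.4 is a non-additive counterpart of [9]–[11]. Its survival bound adapts an argument of Swart [10]. Its persistence bound uses (5) in place of the differential inequalities of [9]. For $\tau\ne\tau^*$, it gives the finite-population analogue of the conjecture in [12]. We do not treat the diffusions of that paper.

Several other results are known without additivity. Bezuidenhout and Gray [13] show that finite outbreaks of attractive spin systems on $\mathbb Z^d$ die out at their critical point. Hartarsky [16] proves subcritical exponential decay for attractive cellular automata. Birkner and Depperschmidt [15] obtain complete convergence for a locally regulated population in a restricted parameter range. Latz and Swart [14] prove convergence from homogeneous laws for the dual of a cooperative contact process.

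Monotonicity alone does not give Theorem V.4. In the sexual reproduction model of Durrett and Gray [17], which violates (B2) and (B4), an endemic law can exist although every finite outbreak dies. Simulations in [14] suggest that the thresholds can also differ when only (B2) fails.

## VII. Concluding remarks

The concavity assumptions behind the deterministic SIS dichotomy also govern the exact process. They give loss of memory on all bounded-degree networks, uniqueness on transitive networks, and a single threshold on infinite unimodular ones.

Some questions remain. We do not decide which alternative of Theorem V.3(ii) holds at $\tau=\tau^*$. The time $T_0$ produced by our proof is extremely large. Recovery rates that depend on neighbors, which [1] also allows, are not covered. Finally, Corollary V.5 does not say when two viruses coexist.

## References

[1] V. Doshi, S. Mallick, D. Y. Eun, "Convergence of bi-virus epidemic models with non-linear rates on networks – a monotone dynamical systems approach," arXiv:2210.05083, 2022.

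[2] A. Lajmanovich, J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.* 28, 1976.

[3] U. Krause, P. Ranft, "A limit set trichotomy for monotone nonlinear dynamical systems," *Nonlinear Anal.* 19, 1992.

[4] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *J. Appl. Probab.* 7, 1970.

[5] T. E. Harris, "Contact interactions on a lattice," *Ann. Probab.* 2, 1974.

[6] T. E. Harris, "On a class of set-valued Markov processes," *Ann. Probab.* 4, 1976.

[7] T. E. Harris, "A correlation inequality for Markov processes in partially ordered state spaces," *Ann. Probab.* 5, 1977.

[8] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[9] M. Aizenman, P. Jung, "On the critical behavior at the lower phase transition of the contact process," *ALEA* 3, 2007.

[10] J. M. Swart, "A simple proof of exponential decay of subcritical contact processes," *Probab. Theory Related Fields* 170, 2018.

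[11] C. Campailla, J. M. Swart, "Equivalence of finite and infinite survival and sharpness of the phase transition for additive particle systems," arXiv:2611.11441, 2026.

[12] M. Hutzenthaler, A. Wakolbinger, "Ergodic behavior of locally regulated branching populations," *Ann. Appl. Probab.* 17, 2007.

[13] C. Bezuidenhout, L. Gray, "Critical attractive spin systems," *Ann. Probab.* 22, 1994.

[14] J. N. Latz, J. M. Swart, "Monotone duality of interacting particle systems," arXiv:2312.00595.

[15] M. Birkner, A. Depperschmidt, "Survival and complete convergence for a spatial branching system with local regulation," *Ann. Appl. Probab.* 17, 2007.

[16] I. Hartarsky, "Bootstrap percolation, probabilistic cellular automata and sharpness," *J. Stat. Phys.* 187, 2022.

[17] R. Durrett, "Some peculiar properties of a particle system with sexual reproduction," in *Stochastic Spatial Processes*. Springer, 1986.

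[18] U. Feige, "On maximizing welfare when utility functions are subadditive," *SIAM J. Comput.* 39, 2009.

## Appendix A. Basic constructions and results for Markov processes

**(a) Marks.** Give each individual independent Poisson streams of infection marks and recovery marks, each of rate $\Gamma$, with uniform labels in $(0,\Gamma]$. An infection mark infects $v$ if its label is at most $f_v$. A recovery mark cures $v$ if its label is at most $d_v$. This constructs $\xi_t$.

Call a mark *sure* if its label is at most $\beta$. A sure recovery mark always cures. A sure infection mark infects whenever an adjacent node carries infection.

**(b) Monotone coupling.** Alternatively, give each node up-marks and down-marks, each of rate $n\Gamma$, with uniform labels in $(0,n\Gamma]$. A mark acts if its label is at most the corresponding rate in (2). This preserves the order $\mathbf X\le\mathbf X'$. Indeed, if $X_i<X_i'$, one mark cannot reverse the order. If $X_i=X_i'$, the down rates agree and the up rates are ordered. The same construction shows monotonicity in $\tau$ and under enlarging the graph.

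**(c) Speed and growth.** Suppose that $\xi_0$ misses $V_R(v)$. Infection can reach the node of $v$ by time $t$ only along a path of $R$ nodes with infection marks at increasing times. The probability of this is at most

$$(\Delta n\Gamma t)^R/R!.\tag{6}$$

Put $b=n(\Delta+1)$, so that $|V_1(v)|\le b$. Since $f_v(A)\le\Gamma|A\cap V_1(v)|$, Gronwall's inequality gives

$$\mathbb P(v\in\xi_t^\theta)\le\theta e^{\Gamma bt}.\tag{7}$$

**(d) Symmetry and association.** The law of $\xi_t^\theta$ is invariant under permutations within nodes. Given its fractions, it therefore consists of independent uniform subsets of the nodes. Together with (b), this shows that for $\theta'<\theta$ and fixed $t$, a copy of $\xi_t^{\theta'}$ can be realized as a subset of $\xi_t^\theta$.

A law is *associated* if non-decreasing functions have non-negative covariance under it. Harris's theorem [7] states that a monotone Markov chain on a finite partially ordered set, all of whose jumps are between comparable states, preserves association. Hence $\mathbf x(\xi_t^\theta)$ is associated on a finite graph.

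**(e) Infinite graphs.** Restrict the network to a large ball by setting $\mathbf x=0$ outside it. Assumptions (B1)–(B4) hold with the same constants. Discrepancies travel only along chains of marks, so a bound like (6) shows that expectations of local functions converge as the ball grows, uniformly over bounded times. An $(R,\eta)$-spread law remains so on the ball if we also infect all nodes within distance $R$ of its complement. This change has no effect in the limit.

## Appendix B. Proofs of the results in Section IV

**Proof of Proposition IV.1.** Fix $0<\epsilon\le1/(n\Gamma)$. By uniformization, it suffices to show that an infection step and a recovery step of size $\epsilon$ preserve $\mathcal C$.

*Infection.* Write $H(u\mid A)=H(A\cup\{u\})-H(A)$. Put $p=\epsilon f_v$ and $K_vH(A)=H(A)+p(A)H(v\mid A)$. Then

$$K_vH(u\mid A)=(1-p(A))H(u\mid A)+p(A)H(u\mid A\cup\{v\})+p(u\mid A)\,H(v\mid A\cup\{u\}).$$

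The first two terms are a mixture of two non-negative, non-increasing functions of $A$. The weight on the smaller one increases with $A$, so the mixture is non-increasing. The last term is a product of non-negative, non-increasing functions. Thus $K_vH$ is non-decreasing and submodular, and it vanishes at $\emptyset$. Averaging over the individuals $v$ of a node gives a function of $\mathbf x(A)$.

*Recovery.* Write $H$ as a function $h$ of the counts $\mathbf k=n\mathbf x$. Membership in $\mathcal C$ means that $h(\mathbf 0)=0$ and that all increments of $h$ are non-negative and non-increasing. With $Q_l=nq_i(l/n)$, the step at node $i$ is

$$Kh(\mathbf k)=(1-\epsilon Q_{k_i})h(\mathbf k)+\epsilon Q_{k_i}h(\mathbf k-\mathbf e_i).$$

Conditions that involve only coordinates other than $i$ are preserved by this mixture. Let $g_l$ be the increment of $h$ in direction $i$ at $k_i=l$. The corresponding increment of $Kh$ is

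$$\tilde g_l=(1-\epsilon Q_{l+1})g_l+\epsilon Q_lg_{l-1},$$

where the last term is absent for $l=0$. It is non-negative and non-increasing in the other coordinates. Finally, $g_{l-1}\ge g_l\ge g_{l+1}$ and (B3) give

$$\tilde g_l-\tilde g_{l+1}\ge\epsilon g_l\,(Q_l-2Q_{l+1}+Q_{l+2})\ge0.\qquad∎$$

**Proof of Proposition IV.2.** Let $A_1,\dots,A_k$ be the states, with union $W$. The union gains $v\notin W$ when some copy infects it. It loses $v$ only when $v$ lies in exactly one copy and recovers there. So (4) holds with

$$\psi_v=\begin{cases}\sum_cf_v(A_c)-f_v(W),&v\notin W,\\ d_v(W)-d_v(A_c),&v\text{ lies in }A_c\text{ only},\\ d_v(W),&v\text{ lies in at least two copies}.\end{cases}$$

In the first case, (5) follows from $\max_cf_v(A_c)\le f_v(W)\le\sum_cf_v(A_c)$, since at most $N_v$ terms are non-zero. In the second, $0\le\psi_v\le\Gamma$, and $\psi_v=0$ unless another copy meets the node of $v$. In the third, $\beta\le\psi_v\le\Gamma$ and $N_v\ge2$. ∎

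## Appendix C. Proofs of the convergence results

We first prove four lemmas on finite networks. By Appendix A(e), Lemmas C.1 and C.2 also hold on infinite networks, with $F$ local in Lemma C.1.

**Lemma C.1.** There is a universal $\theta(R)\in(0,1)$ such that, for every $(R,\eta)$-spread initial law, every $F\in\mathcal C$ and every $t\ge0$,

$$\mathbb EF(\xi_{t+1})\ge(1-\eta)\,\mathbb EF\big(\xi_t^{\theta(R)}\big).$$

*Proof.* Condition on $\xi_0=A$, and let $A^+=\{v:A\text{ meets }V_R(v)\}$. For each $v\in A^+$, choose a chain $v_0\in A,v_1,\dots,v_l=v$ with $l\le R+2$ and with consecutive individuals at adjacent nodes. Split $[0,1]$ into $R+2$ equal slots. Then $v\in\xi_1$ provided that no $v_j$ has a recovery mark in $[0,1]$, and each $v_j$ with $j\ge1$ has a sure infection mark in slot $j$.

Each $v$ thus requires at most $2R+5$ events from one independent family. Each event has probability at least a universal $p_0(R)>0$, and is required by at most a universal number $M(R)$ of individuals. The indicator of each event dominates the maximum of $M$ independent Bernoulli$(p_0/M)$ variables. Give a different one of these to each individual that requires the event. This shows that $\xi_1$ dominates $B_\theta\cap A^+$, with $\theta=(p_0/M)^{2R+5}$.

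The function $Y\mapsto\mathbb E\,P_tF(B_\theta\cap Y)$ is non-decreasing and submodular, and vanishes at $\emptyset$. Apply (S3) to it with $Y=\xi_0^+$. ∎

**Lemma C.2.** There is a universal integer $k=k(\theta)$ such that, for all $v$, $R$ and $t$,

$$\mathbb P\big(\xi_t^\theta\text{ misses }V_R(v)\big)^k\le\mathbb P\big(\xi^1_{t+1}\text{ misses }V_R(v)\big).$$

*Proof.* An individual with a sure recovery mark and no infection mark in $[0,1]$ is healthy at time $1$. Hence $\xi_1^1$ is dominated by $B_p$, where $p=1-(1-e^{-\beta})e^{-\Gamma}<1$. Choose $k$ with $1-(1-\theta)^k\ge p$.

Let $W_s$ be the union of $k$ independent copies of $\xi_s^\theta$, and let $F(A)=\mathbb 1\{A\text{ meets }V_R(v)\}$. By Propositions IV.1 and IV.2, $\mathbb E\,P_{t-s}F(W_s)$ is non-decreasing in $s$. Therefore

$$\mathbb EF(W_t)\ge\mathbb E\,P_tF(W_0)\ge\mathbb E\,P_tF(B_p)\ge\mathbb EF(\xi^1_{t+1}).$$

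Taking complements gives the claim. ∎

Let $\rho_t(v)$ be the probability that $\xi_t^1$ meets the node of $v$. It is non-increasing in $t$.

**Lemma C.3.** Let $\eta,\alpha\in(0,1)$. Let $\ell$ be the least integer with $(1-\eta)^\ell\le\alpha/3$, and put $\kappa=\alpha/(3\ell)$. For each $T>0$ there is a universal $R(T,\eta,\alpha)\ge1$ such that, for all $v$ and $s\ge0$,

$$\rho_T(v)\ge\eta\ \text{ and }\ \rho_T(v)-\rho_{s+\ell T}(v)\le\kappa\quad\Longrightarrow\quad\mathbb P\big(\xi_s^1\text{ misses }V_R(v)\big)\le\alpha .$$

*Proof.* Use the monotone coupling. For $j=1,\dots,\ell$, let $E_j$ be the event that the process restarted from $\mathbf 1$ at time $s+(j-1)T$ has infection at the node of $v$ at time $s+jT$. These events are independent, each with probability $\rho_T(v)$.

Let $E_j'$ be the same event for the process started from $\mathbf 1$ at time $0$. Then $E_j'\subset E_j$ and $\mathbb P(E_j\setminus E_j')\le\kappa$. So the probability that no $E_j'$ occurs is at most $(1-\eta)^\ell+\ell\kappa\le2\alpha/3$.

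By (6) with $t=\ell T$, we can choose $R$ so that the probability of missing $V_R(v)$ at time $s$ while some $E_j'$ occurs is at most $\alpha/3$. ∎

**Lemma C.4.** Let $R\ge1$ and $\eta\in(0,1)$. There is a universal $c(R,\eta)>0$ with the following property. Let $\xi,\xi'$ be independent copies of $\xi^\theta$, with union $W$. For each $s\ge1$ there is a random set $O_s\subset V$ such that

$$\mathbb P(v\notin O_s)\le\eta+2\,\mathbb P\big(\xi_s\text{ misses }V_R(v)\big)\quad\text{for all }v,\tag{8}$$

and, for every $H\in\mathcal C$,

$$\mathbb E\sum_{v\in\xi_s\cap\xi_s'}D_vH(W_s)\ \ge\ c\;\mathbb E\sum_{v\in O_s}D_vH(W_s).\tag{9}$$

*Proof.* Use the marks of Appendix A(a). Let $E_v$ be the event that neither copy has a mark in $V_{R+1}(v)$ during $[s-h,s]$. Choose a universal $h\in(0,1)$ with $\mathbb P(E_v)\ge1-\eta$. Put $v\in O_s$ if $E_v$ occurs and both copies meet $V_R(v)$ at time $s$. This gives (8).

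Fix $v$. Condition on both states at time $s-h$, and on all marks outside $V_{R+1}(v)$. We may assume that both states meet $V_R(v)$, since otherwise $v\notin O_s$.

Let $E_v'$ be the event that, in each copy, the marks in $V_{R+1}(v)$ during $[s-h,s]$ are exactly the following, in this order:

1. sure infection marks along a fixed chain inside $V_R(v)$, of length at most $R+2$, from an infected individual to $v$;
2. one sure recovery mark at each individual of $V_R(v)\setminus\{v\}$.

The conditional probability of $E_v'$ is at least a universal $c>0$.

On both $E_v$ and $E_v'$, the layer $V_{R+1}(v)\setminus V_R(v)$ does not change. The states outside $V_R(v)$ at time $s$ are therefore determined by the conditioning, and are the same on the two events. On $E_v'$, each copy meets $V_R(v)$ exactly in $\{v\}$. By submodularity, the value of $D_vH(W_s)$ on $E_v'$ is at least its value on $E_v$. Taking expectations and summing over $v$ gives (9). ∎

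**Proof of Theorem V.1.** Put

$$\omega=\|LH\|_\infty,\qquad a(\theta)=\mathbb EH(B_\theta),\qquad g(\theta)=H(V)-a(\theta)\in[0,1].$$

From every initial law,

$$|\mathbb EH(\xi_t)-\mathbb EH(\xi_0)|\le t\omega.\tag{10}$$

We claim that for all $\theta,\eta\in(0,1)$ there are universal $\theta'(\theta,\eta)\in(0,\theta)$ and $T_*(\theta,\eta)$ such that

$$g(\theta)\le\tfrac23\,g(\theta')+3\eta/\theta+2T_*\omega.\tag{11}$$

*Step 1: choice of scales.* Take $k=k(\theta)$ from Lemma C.2. Put $\alpha=\eta^k$, and take $\ell$ and $\kappa$ from Lemma C.3. Starting from $T_1=1$, define

$$R_j=R(T_j,\eta,\alpha),\qquad c_j=c(R_j,\eta),\qquad S_j=1+\frac1{\beta c_j\eta},\qquad T_{j+1}=S_j+1+\ell T_j .$$

Let $J=\lceil1/(\kappa\eta)\rceil$, $T_*=T_{J+1}$ and $\theta'=\eta\theta e^{-\Gamma bT_*}$. None of these depends on $H$ or on the particular network.

Let $w_v=\mathbb ED_vH(B_\theta)$ and $w(A)=\sum_{v\in A}w_v$. By (S4), $w(V)\le1/\theta$. Each $v$ belongs to at most $1/\kappa$ of the sets

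$$U_j=\{v:\rho_{T_j}(v)-\rho_{T_{j+1}}(v)>\kappa\}.$$

Hence $w(U_j)\le\eta/\theta$ for some $j\le J$. Fix this $j$, and drop it from the notation $T,R,c,S,U$.

*Step 2: a time with little left to gain.* Let $\xi,\xi'$ be independent copies of $\xi^\theta$, with union $W$. By (4), (5) and $0\le H\le1$,

$$\beta\int_1^S\mathbb E\sum_{v\in\xi_s\cap\xi_s'}D_vH(W_s)\,ds\le1+(S-1)\omega .$$

By (9) and the choice of $S$, there is $s\in[1,S]$ with

$$\mathbb E\sum_{v\in O_s}D_vH(W_s)\le\eta+T_*\omega.\tag{12}$$

*Step 3: sets of small weight.* Let $Y$ be an independent copy of $\xi_T^1$, and let $Z=Y\setminus O_s$. If $\rho_T(v)<\eta$, then $\mathbb P(v\in Z)\le\eta$.

If $\rho_T(v)\ge\eta$ and $v\notin U$, then Lemma C.3 shows that $\xi^1_{s+1}$ misses $V_R(v)$ with probability at most $\eta^k$. Lemma C.2 and (8) then give $\mathbb P(v\in Z)\le3\eta$. Adding the weight of $U$, we obtain $\mathbb Ew(Z)\le4\eta/\theta$.

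By Appendix A(d), we can choose $\zeta\subset\xi_s$ and $\zeta'\subset\xi_s'$, each distributed as $\xi_s^{\theta'}$. By (7), each contains any given individual with probability at most $\eta$. Now (S4) yields

$$\mathbb EH(\zeta\cup\zeta'\cup Z)\le a(\theta)+6\eta/\theta.\tag{13}$$

*Step 4: contraction.* Since $Y\subset Z\cup O_s$, one use of (S1) and two uses of (S2) give

$$H(Y)\le H(\zeta\cup\zeta'\cup Z)+\big[H(\xi_s)-H(\zeta)\big]+\big[H(\xi_s')-H(\zeta')\big]+\sum_{v\in O_s}D_vH(W_s).$$

Take expectations, and use (10), (12), (13) and $s,T\le T_*$. This gives

$$H(V)\le a(\theta)+2\big(a(\theta)-a(\theta')\big)+7\eta/\theta+6T_*\omega .$$

Equivalently, $3g(\theta)\le2g(\theta')+7\eta/\theta+6T_*\omega$, which proves (11).

*Step 5: iteration.* Put $\theta_0=\theta$, $\eta_l=\varepsilon\theta_l/18$ and $\theta_{l+1}=\theta'(\theta_l,\eta_l)$. Choose $M$ with $(2/3)^M\le\varepsilon/2$. Applying (11) $M$ times gives

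$$g(\theta)\le(2/3)^M+\frac\varepsilon6\sum_{l\ge0}(2/3)^l+C\omega\le\varepsilon+C\omega,$$

where $C=2\sum_{l<M}T_*(\theta_l,\eta_l)$ is universal. ∎

**Proof of Theorem V.2.** Let $F(A)=x_i(A)$. On a finite network, $H=T^{-1}\int_t^{t+T}P_uF\,du$ lies in $\mathcal C$ and is at most $1$. Also $LH=(P_{t+T}F-P_tF)/T$, so $\|LH\|_\infty\le1/T$. Theorem V.1 gives

$$\frac1T\int_t^{t+T}\big(\mathbb EF(\xi_u^1)-\mathbb EF(\xi_u^\theta)\big)\,du\le\varepsilon+\frac{C(\theta,\varepsilon)}T.\tag{14}$$

The constant is universal, so (14) also holds on infinite networks by Appendix A(e).

Take $\theta=\theta(R)$. For $s\ge1$, Lemma C.1 and monotonicity give

$$0\le\mathbb EF(\xi_s^1)-\mathbb EF(\xi_s)\le\mathbb EF(\xi_{s-1}^1)-\mathbb EF(\xi_{s-1}^\theta)+\eta .$$

Integrate over $[t+1,t+T]$, and bound the contribution of $[t,t+1]$ by $1$. By (14) with $\varepsilon/2$ in place of $\varepsilon$, the time average is at most $\eta+\varepsilon/2+(C+1)/T$. This proves the theorem. ∎

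**Proof of Theorem V.3.** (i) Let $\mu$ be spread and stationary. Then $\mu$ is dominated by $\bar\nu$, and Theorem V.2 shows that the two laws have the same mean at every node. Hence $\mu=\bar\nu$.

Now suppose that $\bar\nu$ and the initial law are spread, and fix $\eta\in(0,1/2)$. Choose $R_0$ so that the initial law is $(R_0,\eta)$-spread, and let $k=k(\theta(R_0))$. Choose $R$ so that $\bar\nu$ is $(R,\eta^k)$-spread. The law of $\mathbf X^{\mathbf 1}(t)$ dominates $\bar\nu$. Lemmas C.1 and C.2 therefore show that the law of $\mathbf X(t)$ is $(R,2\eta)$-spread for every $t\ge1$.

Let $F=x_i$. By (14), there is a time $u$ with $\mathbb EF(\xi_u^{\theta(R)})\ge\mathbb E_{\bar\nu}X_i-\eta$. For $t\ge u+2$, apply Lemma C.1 from time $t-u-1$ to obtain

$$\mathbb EX_i(t)\ge\mathbb E_{\bar\nu}X_i-3\eta .$$

Thus $\mathbb E[X_i^{\mathbf 1}(t)-X_i(t)]\to0$ for every $i$. In the monotone coupling, the two processes then agree on any finite set of nodes with probability tending to one. This gives convergence to $\bar\nu$.

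(ii) If $\bar\nu=\delta_{\mathbf 0}$, every initial law converges to it by monotonicity. Otherwise, $\bar\nu$ conditioned on $\mathbf X\ne\mathbf 0$ is stationary, and maximality of $\bar\nu$ forces $\bar\nu(\{\mathbf 0\})=0$.

A homogeneous law with no mass at $\mathbf 0$ is spread, because the probability of an uninfected ball does not depend on its center and decreases to zero with its radius. Since $\bar\nu$ is homogeneous, part (i) applies. The description of the stationary laws follows by splitting off the mass at $\mathbf 0$. ∎

## Appendix D. Proof of Theorem V.4

The constants in (B4) refer to $\tau=1$. Write the generator as $L_\tau=\tau\mathcal I-\mathcal R$, where

$$\mathcal IH(A)=\sum_{v\notin A}f_v(A)D_vH(A),\qquad\mathcal RH(A)=\sum_{v\in A}d_v(A)D_vH(A).$$

*Step 1: the subcritical phase.* For finite $A$, let $M_t(A)$ be the expected value of $|\xi_t|$ given $\xi_0=A$. By Proposition IV.1 and approximation by balls, $M_t$ is non-decreasing and submodular. Hence $M_t(A)\le|A|m_\tau(t)$, and so $m_\tau(t+s)\le m_\tau(t)m_\tau(s)$. By Fekete's lemma,

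$$r(\tau)=\inf_{t>0}\,t^{-1}\log m_\tau(t).$$

This is non-decreasing in $\tau$. If $r(\tau)\ge0$, then $m_\tau(t)\ge1$ for all $t$.

We have $m_\tau(t)\le e^{(\tau\Gamma b-\beta)t}$, so $\tau^*>0$. Along a ray in the graph, with one individual chosen per node, the process dominates a contact process with infection rate $\tau\beta/2$ per edge and recovery rate $\Gamma$. That process survives for large $\tau$ [8], so $\tau^*<\infty$.

Let $X_i^v$ denote the process started from the single individual $v$. By (3),

$$\sum_{v\in V}\mathbb EX_i^v(t)=m_\tau(t).\tag{15}$$

Submodularity now gives $\mathbb EX_i^{\mathbf 1}(t)\le m_\tau(t)$. An outbreak from a finite set $A$ is alive at time $t$ with probability at most $|A|m_\tau(t)$. This proves (i).

*Step 2: survival.* This step follows the method of Swart [10]. Let $\tau^*<\tau_0<\tau$. Using the process at $\tau_0$, define

$$H_T(A)=\int_0^TM_t(A)\,dt\Big/\int_0^Tm_{\tau_0}(t)\,dt .$$

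Then $H_T(\emptyset)=0$, $H_T(\{v\})=1$ and $0\le D_vH_T\le1$. The backward equation and $m_{\tau_0}\ge1$ give $L_{\tau_0}H_T(A)\ge-|A|/T$. Let $H$ be a pointwise subsequential limit as $T\to\infty$. The generator is a finite sum at each finite $A$, so $L_{\tau_0}H\ge0$.

Put $z=\tau_0/\tau$. For $u\in[0,1]$, convexity gives $z^u-1\le(z-1)u$ and $z^{-u}-1\le(z^{-1}-1)u$. Therefore

$$z^{-H}L_\tau z^H\le\tau(z-1)\,\mathcal IH+(z^{-1}-1)\,\mathcal RH=-(z^{-1}-1)\,L_{\tau_0}H\le0 .$$

So $z^{H(\xi_t)}$ is a bounded supermartingale for the process at $\tau$. From one case it starts at $z$, and it equals $1$ after extinction. The extinction probability is thus at most $z$. Letting $\tau_0\downarrow\tau^*$ gives the first bound in (ii).

From any state of bounded size, extinction within unit time has probability bounded below. Hence $|\xi_t|\to\infty$ almost surely on survival, and $m_\tau(t)\to\infty$ for every $\tau>\tau^*$.

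*Step 3: persistence.* Again let $\tau^*<\tau_0<\tau$, and write $m=m_{\tau_0}$. Define

$$\gamma=\frac{\tau-\tau_0}{\tau+\tau_0},\qquad\Gamma_0=\Gamma\max(1,\tau_0),\qquad C_0=\frac{\Gamma_0\,b\,n}{\beta\min(1,\tau_0)},\qquad\alpha=\frac\gamma{C_0}.$$

The function $m$ is continuous, and it is unbounded by Step 2. So there are arbitrarily large $t$ with $m(t)=\max_{s\le t}m(s)$. Fix such a $t$, and put $\sigma=\alpha/m(t)$.

Restrict the network to a finite ball around a node $i$. For large $k$, run $k$ independent copies at $\tau_0$, each from $B_{\sigma/k}$, and let $W_s$ be their union. By submodularity and (15), at any time $s\le t$ a given copy contains a given individual with probability at most $\sigma m(s)/k\le\alpha/k$. It therefore meets $V_1(v)$ with probability at most $b\alpha/k$.

Fix $H\in\mathcal C$ and $s\le t$. We have

$$(N_v-1)^+\le\sum_{c=1}^k\mathbb 1\{\text{copy }c\text{ meets }V_1(v)\}\;\mathbb 1\{\text{another copy meets }V_1(v)\}.$$

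Condition on all copies except copy $c$. The first indicator is a non-decreasing function of the fractions of copy $c$. The conditional mean of $D_vH(W_s)$ given these fractions is non-increasing, since uniform subsets of different sizes can be nested. By association (Appendix A(d)), the two have non-positive covariance. Summing over $c$ and using (5), we get

$$\mathbb E\big[\psi_vD_vH(W_s)\big]\le\Gamma_0b\alpha\;\mathbb E\big[\mathbb 1\{W_s\text{ meets }V_1(v)\}\,D_vH(W_s)\big].$$

Next, for every set $W$,

$$\sum_v\mathbb 1\{W\text{ meets }V_1(v)\}\,D_vH(W)\le\frac n\beta\big(\mathcal IH(W)+\mathcal RH(W)\big).$$

To see this, suppose first that the node of $v$ contains some $u\in W$. Then $D_vH(W)\le D_uH(W)$ by symmetry and submodularity, and $d_u(W)\ge\beta$. Each $u$ is used at most $n$ times in this way. Every other contributing $v$ lies outside $W$ and has $f_v(W)\ge\beta$.

Combining the last two displays gives

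$$\mathbb E\sum_v\psi_vD_vH(W_s)\le\gamma\,\mathbb E\big[\tau_0\mathcal IH(W_s)+\mathcal RH(W_s)\big].\tag{16}$$

By the choice of $\gamma$,

$$L':=L_{\tau_0}+\gamma(\tau_0\mathcal I+\mathcal R)=(1-\gamma)L_\tau .$$

Let $F=x_i$ and $H_s=e^{(t-s)L'}F$, which lies in $\mathcal C$ by Proposition IV.1. By (4) and (16), $\mathbb EH_s(W_s)$ is non-increasing in $s$. Hence

$$\mathbb EF(W_t)\le H_0(V)\le\mathbb EX_i^{\mathbf 1}\big((1-\gamma)t\big),$$

where the last process runs at $\tau$ on the whole graph.

The left side equals $1-(1-p_k)^k$, where $p_k$ is the probability that one copy contains a given individual of node $i$ at time $t$. As $k\to\infty$, $kp_k$ tends to $\sigma\sum_v\mathbb EX_i^v(t)$, computed on the ball at $\tau_0$. As the ball grows, this tends to $\sigma m(t)=\alpha$ by (15). Letting $t\to\infty$ along the chosen times, we conclude that at $\tau$,

$$\mathbb E_{\bar\nu}X_i\ge1-e^{-\alpha}\ge\frac1{4C_0}\Big(1-\frac{\tau_0}\tau\Big).$$

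Here we used $\alpha\le1$ and $\gamma\ge(1-\tau_0/\tau)/2$. Letting $\tau_0\downarrow\tau^*$ gives the second bound in (ii). ∎
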